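# A Trade-off Between Tracking and Rate Learning in Poisson Entropic Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Eich, Alt and Koeppl learn the rates of a latent chemical reaction network by alternating a product Poisson smoother with a closed-form maximization step. We determine how far better site parameters can improve this scheme when all rates are learned. Consider a network with at most two reactant molecules per reaction, started near a positive equilibrium at large volume $V$, on a fixed horizon. Let $e$ be at most a small multiple of $V$. With high probability, every fixed point that tracks the latent path with mean squared error at most $e$ overestimates some rate by a factor of order at least $\min\{\sqrt{V/e},V\}$. This holds for all site parameters, even those chosen with knowledge of the latent path. On the immigration–death process with noise-free data, expectation propagation attains this order over the whole range of $e$. For that process we also find the exact trade-off as the volume and then the horizon grow: at error $\varepsilon V$ with $0<\varepsilon<1$, the smallest possible factor is $(1-\varepsilon)/(2\sqrt\varepsilon)$.

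## 1 INTRODUCTION

Markov jump processes are the standard description of chemical reaction networks (CRNs) whose copy numbers fluctuate. Their states are usually observed only in part, so the latent path and the rate constants have to be inferred together. Exact expectation maximization (EM) requires solving the master equation, which is feasible only for small systems.

Deterministic approximations reduce this cost. Eich, Alt and Koeppl (2025) combine entropic matching (Ramalho et al., 2013; Bronstein and Koeppl, 2018) with expectation propagation (EP) (Minka, 2001; Cseke et al., 2016). Their filter and smoother each need one differential equation per species, and their rate update is explicit. In their experiments a single unknown rate is recovered well. When all three Lotka–Volterra rates are learned, the averaged estimates are too large by 54%, 20% and 28%. Migliorini and Smyth (2026) report much smaller parameter errors on this benchmark with a different variational method. It is natural to ask whether a more accurate choice of the EP site parameters would remove such a bias.

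Approximate expectation steps are known to bias EM. Little and Rubin (1983) discuss joint maximization over parameters and missing data. Wang and Titterington (2004) prove inconsistency of mean-field methods in state space models, and Turner and Sahani (2011) compare the biases of several factorizations. On the positive side, Whitehouse, Whiteley and Rimella (2023) prove large-population consistency of Poisson approximate likelihoods for discrete-time compartmental models. These works analyze specified approximations. We know of no earlier bound on learned rates in terms of tracking accuracy that holds for every site update.

We prove such a bound for the scheme of Eich et al., assuming that all rates are learned and that reactions have at most two reactant molecules. Exact tracking makes the rate update count reaction cycles that never occurred (Theorem 1). Near an equilibrium, approximate tracking forces a quantified overestimate (Theorem 2). The immigration–death process shows that this bound has the right order (Theorem 3), and for this process we obtain the optimal constant (Theorem 4). The proofs of the theorems are in the supplementary materials.

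## 2 BACKGROUND

**Chemical Reaction Networks.** There are $n$ species and $k$ reactions. Reaction $j$ has reactant vector $\alpha_j\in\mathbb N_0^n$, change vector $\nu_j\in\mathbb Z^n\setminus\{0\}$ and true rate $c_j^*>0$. Its propensity is $\lambda_j(x)=c_j^*\prod_i(x_i)_{\alpha_{ij}}$, with falling factorials. Throughout we assume $|\alpha_j|_1\le2$.

The latent path is $X(t)$, $t\in[0,T]$. We write $x^\alpha=\prod_ix_i^{\alpha_i}$ and
$$\langle f\rangle=\frac1T\int_0^Tf\,dt,\qquad \|f\|^2=\langle|f|^2\rangle,\qquad \operatorname{Var}f=\|f-\langle f\rangle\|^2 .$$

**Poisson Entropic Matching.** Eich et al. approximate the filtering and smoothing distributions by product Poisson laws with log-means $\theta(t)$ and $\tilde\theta(t)$. Let $c\in(0,\infty)^k$ be the current rates. The filter mean $\mu=e^\theta$ solves $\dot\mu=\sum_j\nu_jc_j\mu^{\alpha_j}$, and $\theta$ jumps by a site parameter $\xi_i$ at each observation time $t_i$.

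The smoother mean $m=e^{\tilde\theta}$ is continuous and satisfies $m(T)=\mu(T)$. With $p=\tilde\theta-\theta$, it solves
$$\dot m=\sum_j\nu_jJ_j,\qquad J_j=c_j\,m^{\alpha_j}e^{\nu_j\cdot p}.\tag{1}$$
We call $J_j$ the flux of reaction $j$.

We need their site update only for a single species observed with noise variance $\Sigma$. In that case an EP fixed point is characterized by
$$m(t_i)=\max\Big\{\mu_{\neg i}+\frac{\mu_{\neg i}}{\mu_{\neg i}+\Sigma}(y_i-\mu_{\neg i}),\ \epsilon_\lambda\Big\},\qquad \mu_{\neg i}=m(t_i)e^{-\xi_i},\tag{2}$$
where $y_i$ is the observation and $\epsilon_\lambda=10^{-6}$.

**Parameter Learning.** Their maximization step replaces $c$ by
$$c_j^+=\langle J_j\rangle/\langle m^{\alpha_j}\rangle.\tag{3}$$
To cover all site updates at once, we define a *step* as any triple $(c,m,p)$ satisfying (1), where $c$ is positive, $m$ is positive and absolutely continuous, and $p$ is bounded and measurable. A step is a *fixed point* if $c^+=c$. The observation model, the number of sites and the rule that selects them are all arbitrary.

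The *error* and the *inflation* of a step are
$$\mathcal E=\|m-X\|^2,\qquad K=\max_jc_j^+/c_j^*.$$
Eich et al. report the squared distance from $m$ to the exact posterior mean. When $m$ is computed from the data, the expectation of $\mathcal E$ is the expectation of that distance plus the average posterior variance. An accurate smoother with informative data therefore has small $\mathcal E$.

## 3 PARAMETER LEARNING ALONG REACTION CYCLES

A *cycle* is a probability vector $z\in\mathbb R^k$ with $\sum_jz_j\nu_j=0$. The tilt $e^{\nu_j\cdot p}$ cancels around a cycle, as in the classical theory of cycle affinities (Schnakenberg, 1976). Combined with (3), this gives an identity from which $p$ has disappeared.

**Lemma 1.** *For a step and a cycle $z$, put $R=\prod_j(c_j^+/c_j)^{z_j}$. Then at all times*
$$\prod_j\Big(\frac{J_j}{\langle J_j\rangle}\Big)^{z_j}=\frac1R\prod_j\Big(\frac{m^{\alpha_j}}{\langle m^{\alpha_j}\rangle}\Big)^{z_j}.\tag{4}$$

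*Proof.* By (3), $J_j/\langle J_j\rangle=(c_j/c_j^+)\,e^{\nu_j\cdot p}\,m^{\alpha_j}/\langle m^{\alpha_j}\rangle$. Raise this to the power $z_j$ and multiply over $j$. ∎

At a fixed point $R=1$, so the relative fluctuations of the fluxes are tied to those of $m$. The derivative of $m$ is a combination of the fluxes. Hence $m$ can follow small, rapid fluctuations only if the mean fluxes, and with them the rates, are large.

**Linear Birth–Death Model.** The extreme case is $\mathsf X\to2\mathsf X$, $\mathsf X\to\emptyset$, with $z=(\frac12,\frac12)$. The right side of (4) has time average $1/R$. By Cauchy–Schwarz the left side has time average at most one, with equality only if $p$ is constant. Thus $c_1^+c_2^+\ge c_1c_2$ at every step.

At a fixed point $p$ is constant, and (3) forces $p=0$. Then $m$ is an exponential function and all sites inside $(0,T)$ vanish. By (2), $y_i=m(t_i)$ at each such time with $y_i>\epsilon_\lambda$. So if three of these observations do not lie on an exponential curve, EP and (3) have no joint fixed point with positive rates.

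## 4 LOWER BOUNDS FOR LATENT CHEMICAL REACTION NETWORKS

### 4.1 Exact Tracking

The first bound is deterministic. It assumes neither an equilibrium nor a large volume.

**Theorem 1.** *Fix a path $X$ on which reaction $j$ fires $N_j<\infty$ times, all firings being at distinct times in $(0,T)$. Suppose a sequence of fixed points has $\mathcal E\to0$ and rates converging to $c\in[0,\infty)^k$. Let $z$ be a cycle, let $\bar\alpha=\sum_jz_j\alpha_j$, and let $\varphi:\mathbb R^n\to[0,\infty)$ be convex and positively homogeneous. Then*
$$\sum_j\varphi(\nu_j)\Big(c_j\int_0^TX^{\alpha_j}dt-N_j\Big)\ \ge\ \prod_{j:z_j>0}\Big(\frac{\varphi(\nu_j)c_j}{z_j}\Big)^{z_j}\int_0^TX^{\bar\alpha}dt.\tag{5}$$

The left side compares fitted reaction counts with actual ones. The right side is flux that keeps circulating around the cycle while $X$ stands still.

**Lotka–Volterra Model.** Consider $\mathsf X_1\to2\mathsf X_1$, $\mathsf X_1+\mathsf X_2\to2\mathsf X_2$, $\mathsf X_2\to\emptyset$, and suppose each reaction fires at least once. The maximum likelihood estimates from the complete path are $c_j^{\rm ML}=N_j/\int_0^TX^{\alpha_j}dt$. Theorem 1 yields
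$$\prod_{j=1}^3\Big(1-\frac{c_j^{\rm ML}}{c_j}\Big)\ \ge\ \rho:=\frac{\langle(X_1X_2)^{2/3}\rangle^3}{\langle X_1\rangle\langle X_1X_2\rangle\langle X_2\rangle}>0,\tag{6}$$
with every factor in $(0,1)$. Each of the three limiting rates is therefore at least $c_j^{\rm ML}/(1-\rho)$. Since $\rho$ does not change when the populations are rescaled, large populations do not remove this bias.

The sign agrees with the estimates of Eich et al. Those use ten observations and a single smoothing pass per iteration, so we do not claim that (6) explains their size.

### 4.2 Approximate Tracking Near an Equilibrium

Fix constants $\bar c_j>0$ and a point $x^*\in(0,\infty)^n$ such that the numbers $f_j=\bar c_j(x^*)^{\alpha_j}$ satisfy $\sum_j\nu_jf_j=0$. This equilibrium need not be stable. At volume $V$ the true rates are $c_j^*=\bar c_jV^{1-|\alpha_j|_1}$, and $X(0)$ is product Poisson with mean $Vx^*$. We use the cycle $z_j=f_j/\sum_lf_l$.

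**Theorem 2.** *In this setting, fix $T>0$ and $\eta\in(0,1)$. There is a constant $C$ such that for all $V\ge C$ and $0<e\le V/C$, the following holds with probability at least $1-\eta$. Every step with $\mathcal E\le e$ satisfies*
$$K\ge\frac{V}{C\,(1+\sqrt{Ve})}\qquad\text{or}\qquad\prod_j\Big(\frac{c_j^+}{c_j}\Big)^{z_j}>1+\frac1V.\tag{7}$$
*In particular, every fixed point with $\mathcal E\le e$ satisfies the first inequality.*

The first bound has order $\min\{\sqrt{V/e},V\}$. A fixed point that tracks the path to within one molecule thus overestimates some rate by a factor of order at least $\sqrt V$. For comparison, maximum likelihood from the complete path has relative error of order $V^{-1/2}$.

The theorem also constrains runs that have not converged. Start EM at the true rates and suppose every step has error at most $e$. If the first inequality fails in each of the first $\ell$ iterations, then $K>(1+1/V)^\ell$ after them. So the first inequality holds at some iteration among the first $\lceil2V\log V\rceil$.

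### 4.3 Other Variational Families

Eich et al. name the equality of mean and variance as a limitation of the Poisson family. For first-order networks, where all $|\alpha_j|_1\le1$, changing the base measure does not help.

Let the filter $q$ and smoother $\tilde q$ belong to any regular exponential family on $\mathbb N_0^n$ with positive base measure and sufficient statistic $x$. Then
$$\frac{\tilde q(x+\nu_j)}{\tilde q(x)}\,\frac{q(x)}{q(x+\nu_j)}=e^{\nu_j\cdot p},\qquad \mathsf E_{\tilde q}[X^{\alpha_j}]=m^{\alpha_j}.$$
Substituting these into the general smoothing equation and EM objective of Eich et al. gives (1) and (3) again. All our lower bounds therefore apply to these families on first-order networks.

## 5 APPLICATION TO THE IMMIGRATION–DEATH PROCESS

We now take $\emptyset\to\mathsf X$ and $\mathsf X\to\emptyset$, with true rates $c_1^*=V$ and $c_2^*=1$, and $X(0)\sim\operatorname{Pois}(V)$. Here the prior marginals are exactly Poisson. We say that $Z_{V,T}\to\ell$ *in the iterated limit* if
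$$\lim_{T\to\infty}\limsup_{V\to\infty}\mathsf P(|Z_{V,T}-\ell|>\eta)=0\quad\text{for every }\eta>0.$$

### 5.1 Expectation Propagation

Observe $y_i=X(t_i)$ without noise at $t_i=i\Delta$, $i=0,\dots,N$, where $T=N\Delta$. An *EP–EM fixed point* is a fixed point produced by the Poisson filter and smoother whose sites satisfy (2) with $\Sigma=0$.

**Theorem 3.** *(a) Fix $T>0$ and $\eta\in(0,1)$. There is a constant $C$ such that for $V\ge C$ and $\Delta\le1/C$, with probability at least $1-\eta$, an EP–EM fixed point exists and every one satisfies*
$$\mathcal E\le CV\Delta,\qquad \frac1C\le\frac{K}{\min\{\Delta^{-1/2},V\}}\le C.$$

*(b) Fix $\Delta>0$. In the iterated limit, an EP–EM fixed point exists with probability tending to one. Uniformly over these fixed points, $c_1/V$ and $c_2$ converge to the positive solution $K_\Delta$ of*
$$\cosh(K_\Delta\Delta)=\exp(\Delta),\tag{8}$$
*and $\mathcal E/V$ converges to a constant $\varepsilon_\Delta$. As $\Delta\to0$, $K_\Delta\sim\sqrt{2/\Delta}$ and $\varepsilon_\Delta\sim\Delta/3$.*

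Choosing $\Delta$ of order $e/V$ in part (a) shows that Theorem 2 has the right order throughout its range. Part (b) shows that more frequent observations make the estimates worse. With 1, 10 and 100 observations per molecular lifetime, both rates are too large by factors of about 1.66, 4.55 and 14.2.

### 5.2 Optimal Site Parameters

Let $K^*_{V,T}(\varepsilon)$ be the infimum of $K$ over all fixed points with $\mathcal E<\varepsilon V$.

**Theorem 4.** *For the immigration–death process and every $\varepsilon\in(0,1)$, in the iterated limit,*
$$K^*_{V,T}(\varepsilon)\ \to\ \frac{1-\varepsilon}{2\sqrt\varepsilon}.\tag{9}$$
*The limit is the same if the infimum is restricted to the Poisson filter and smoother with finitely many sites at freely chosen times.*

The limit exceeds one exactly when $\varepsilon<3-2\sqrt2\approx0.17$. A fixed point with asymptotically correct rates must therefore leave at least this fraction of the prior variance unexplained.

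By Theorem 3(b), EP has $K_\Delta\sim\sqrt{2/(3\varepsilon_\Delta)}$. At equal error, the best site parameters reduce its inflation by a factor that tends to $\sqrt{8/3}\approx1.63$ as $\Delta\to0$.

## 6 CONCLUSION

When all rates are learned, the closed-form update of Poisson entropic matching ties the rates on a cycle to the roughness of the smoothed mean. Near an equilibrium this forces an overestimate that grows as tracking improves. On the immigration–death process with noise-free data, EP is already within a constant factor of the best site update.

Our results have several limits. The growth with $V$ is proved only near an equilibrium, and sharpness only for one network. The bounds do not cover runs in which known rates are held fixed, and we do not prove that the EP or EM iterations converge. Two routes around the bounds remain open. One is to add sufficient statistics, so that the tilt depends on the state and (4) no longer holds. The other is to keep the Poisson smoother and replace (3).

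# Supplementary Materials

Constants implied by $\lesssim$ and $\asymp$ may depend on the network, $T$, $\eta$ and the constant $M$ introduced below. They never depend on $V$, $e$, $h$, $\Delta$ or the step.

## 1 DERIVATION FOR EXACT TRACKING

**Proof of Theorem 1.** Pass to a subsequence along which $m\to X$ almost everywhere. Surround the jumps of $X$ by short disjoint intervals whose endpoints are points of convergence. Let $I$ be their union.

On each such interval $[t,t']$, equation (1) and the sublinearity of $\varphi$ give
$$\varphi\big(m(t')-m(t)\big)\le\sum_j\varphi(\nu_j)\int_t^{t'}J_j .$$
Summing over the intervals,
$$\liminf\sum_j\varphi(\nu_j)\int_IJ_j\ \ge\ \sum_j\varphi(\nu_j)N_j.$$

Outside $I$ we use the weighted inequality of arithmetic and geometric means (AM–GM). For a member of the sequence with rates $c'$,
$$\sum_j\varphi(\nu_j)J_j\ \ge\prod_{j:z_j>0}\Big(\frac{\varphi(\nu_j)J_j}{z_j}\Big)^{z_j}=\prod_{j:z_j>0}\Big(\frac{\varphi(\nu_j)c'_j}{z_j}\Big)^{z_j}m^{\bar\alpha}.$$
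Integrate over $[0,T]\setminus I$ and apply Fatou's lemma.

At a fixed point $\int_0^TJ_j=c_j'\int_0^Tm^{\alpha_j}$. This converges to $c_j\int_0^TX^{\alpha_j}$, because $m\to X$ in $L^2$ and $|\alpha_j|_1\le2$. Adding the two bounds and shrinking $I$ proves (5). ∎

**The Lotka–Volterra Bound.** The change vectors are $(1,0)$, $(-1,1)$ and $(0,-1)$, and $z=(\frac13,\frac13,\frac13)$. For any $\omega\in[0,\infty)^3$, the function
$$\varphi(v)=\omega_1(v_1+v_2)_++\omega_2(v_2)_++\omega_3(-v_2)_+$$
has $\varphi(\nu_j)=\omega_j$. Put $D_j=c_j\int_0^TX^{\alpha_j}-N_j$. Taking $\omega$ to be a unit coordinate vector in (5) gives $D_j\ge0$, so $c_j>0$. Taking $\omega_j=1/(3(D_j+\delta))$ and letting $\delta\downarrow0$ gives
$$D_1D_2D_3\ge c_1c_2c_3\Big(\int_0^T(X_1X_2)^{2/3}dt\Big)^3.$$
Dividing by $\prod_jc_j\int_0^TX^{\alpha_j}$ gives (6).

## 2 DERIVATION FOR APPROXIMATE TRACKING

### 2.1 Regularity of the Smoother

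For a step, define $F_j=\langle J_j\rangle$, $s_j=\sqrt{J_j/F_j}-1$ and $v=\sum_j\nu_jF_j$. Then (1) reads
$$\dot m=A+B,\qquad A=v+2\sum_j\nu_jF_js_j,\qquad B=\sum_j\nu_jF_js_j^2.$$

**Lemma 2.** *In the setting of Section 4.2, let $V\ge1$. Suppose a step has $\|m-Vx^*\|\le M\sqrt V$ and $R\le1+1/V$. Then*
$$\|s_j\|\lesssim V^{-1/2},\qquad |v|+\|A\|\lesssim(1+K)\sqrt V,\qquad\langle|B|\rangle\lesssim K.$$

*Proof.* Let $y=m/(Vx^*)$ componentwise, so $\|y-\mathbf 1\|\lesssim V^{-1/2}$. Since $|\alpha_j|_1\le2$, the number $y^{\alpha_j/2}$ is the geometric mean of two numbers, each equal to 1 or to a coordinate of $y$. Hence $|y^{\alpha_j/2}-1|\le|y-\mathbf 1|$. It follows that $F_j=c_j^+\langle m^{\alpha_j}\rangle\lesssim KV$. It also follows that
$$w_j:=\sqrt{m^{\alpha_j}/\langle m^{\alpha_j}\rangle}=y^{\alpha_j/2}/\|y^{\alpha_j/2}\|$$
satisfies $\|w_j-1\|\le2\|y^{\alpha_j/2}-1\|\lesssim V^{-1/2}$.

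Consider $\Phi(w)=\sum_jz_j(w_j^2+1)-2\prod_jw_j^{z_j}$ on $[0,\infty)^k$. It is smooth near $\mathbf 1$, vanishes there together with its gradient, and grows at most quadratically. Thus $\Phi(w)\lesssim|w-\mathbf 1|^2$. Since $\langle w_j^2\rangle=1$, the number $\Pi=\langle\prod_jw_j^{z_j}\rangle$ lies in $[0,1]$ and satisfies
$$2-2\Pi=\langle\Phi(w)\rangle\lesssim1/V.$$

Next, $\langle(1+s_j)^2\rangle=1$ gives $\|s_j\|^2=2-2\langle1+s_j\rangle$. By AM–GM and the square root of (4),
$$\sum_jz_j\|s_j\|^2\le2-2\Big\langle\prod_j(1+s_j)^{z_j}\Big\rangle=2-2R^{-1/2}\Pi\le2-2\Pi+\frac1V.$$
All $z_j$ are positive, so $\|s_j\|\lesssim V^{-1/2}$. Consequently $\|A-v\|\lesssim K\sqrt V$ and $\langle|B|\rangle\lesssim K$.

To bound $v$, let $\zeta(t)=6t(T-t)/T^2$. This function has average one and vanishes at both endpoints. Integration by parts gives
$$v=-\langle\dot\zeta\,(m-Vx^*)\rangle-\langle\zeta\,(A-v+B)\rangle,$$
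so $|v|\lesssim(1+K)\sqrt V$. ∎

### 2.2 Roughness of the Latent Path

We construct three events, each of probability at least $1-\eta/3$.

**Confinement.** Stop $X$ when $|X-Vx^*|$ first exceeds $V$. Before that time the propensities are $\lesssim V$. The drift has size $\lesssim1+|X-Vx^*|$, because $x^*$ is an equilibrium. Doob's and Gronwall's inequalities give $\mathsf E\sup_{t\le T}|X-Vx^*|^2\lesssim V$ for the stopped process. Hence, for suitable $M$ and large $V$, with probability at least $1-\eta/3$ the process is not stopped and
$$\sup_{t\le T}|X(t)-Vx^*|\le M\sqrt V.\tag{10}$$

**Coupling.** Drive reaction $j$ by an independent unit-rate Poisson process on $[0,T]\times[0,\infty)$. A point $(t,u)$ fires the reaction if $u\le\lambda_j(X(t^-))$. Let $Y$ start at zero and jump by $\nu_j$ at the points with $u\le Vf_j$. Then $Y$ is a centered Lévy process.

Under (10), $|\lambda_j(X)-Vf_j|\lesssim\sqrt V$. The jumps of $X$ and $Y$ then differ only at points in fixed strips of area $\lesssim\sqrt V$. By Markov's inequality, with probability at least $1-\eta/3$ these strips contain $\lesssim\sqrt V$ points. On both events,
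$$\operatorname{TV}(X-Y)\lesssim\sqrt V,\tag{11}$$
where TV denotes total variation on $[0,T]$.

**Large Increments.** Choose a species $i$ with $\varsigma^2=\sum_jf_j\nu_{ij}^2>0$, and let $0<h\le T/2$. Then
$$\mathsf EY_i(h)^2=\varsigma^2Vh,\qquad \mathsf EY_i(h)^4\lesssim Vh\max\{1,Vh\}.$$
Put $L=\max\{1,\varsigma\sqrt{Vh/2}\}$. Since $Y_i$ is integer-valued, the Paley–Zygmund inequality gives
$$\pi_h:=\mathsf P(|Y_i(h)|\ge L)\gtrsim\min\{1,Vh\}.$$

Let $\mathcal T=\{t\in[0,T-h]:|Y_i(t+h)-Y_i(t)|\ge L\}$. Its Lebesgue measure has mean $\pi_h(T-h)$. By independence of increments, its variance is at most $2h\pi_h(T-h)$. Chebyshev's inequality shows that it falls below half its mean with probability $\lesssim h/\pi_h\lesssim\max\{h,1/V\}$. So there is $h_0>0$ such that, for $h\le h_0$ and large $V$, with probability at least $1-\eta/3$,
$$L^2|\mathcal T|\gtrsim Vh.\tag{12}$$

### 2.3 Proof of Theorem 2

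Assume (10)–(12). Take a step with $\mathcal E\le e\le V$ and $R\le1+1/V$. Lemma 2 applies with $M+1$ in place of $M$. Write
$$Y_i=(X_i-m_i)+\int_0^tA_i+Z.$$
By Lemma 2 and (11), $\operatorname{TV}(Z)\lesssim K+\sqrt V$.

For $t\in\mathcal T$, one of these three terms changes by at least $L/3$ between $t$ and $t+h$. Apply Markov's inequality in $t$ to the squared increments of the first two terms and to the absolute increments of the third. This gives
$$L^2|\mathcal T|\le36Te+9Th^2\|A\|^2+3Lh\operatorname{TV}(Z).$$
Put $K'=1+K$. By (12), there is a constant $C_1$, independent of $h$, such that
$$Vh\le C_1\Big(e+h^2K'^2V+h(K'+\sqrt V)(1+\sqrt{Vh})\Big).$$

Choose $h=2C_1e/V$. This choice is deterministic, and $h\le h_0$ when $e/V$ is small. Absorbing the first term and dividing by $Vh$ gives
$$1\le2C_1\big(\Theta^2+3\Theta+V^{-1/2}\big),\qquad\Theta=K'(\sqrt h+1/V).$$
For large $V$ this forces $\Theta\gtrsim1$, that is, $1+K\gtrsim V/(1+\sqrt{Ve})$. The right side is as large as we wish when $V$ and $V/e$ are large. The same bound therefore holds for $K$, which proves (7). ∎

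## 3 DERIVATION FOR THE IMMIGRATION–DEATH PROCESS

Write $(a,b)=(c_1,c_2)$ and $U_V=(X-V)/\sqrt V$. We use the central limit theorem for density-dependent processes (Ethier and Kurtz, 1986, Chapter 11). It states here that $U_V$ converges weakly in $D[0,T]$ to the stationary centered Gaussian process $U$ with covariance $e^{-|t-t'|}$. This limit has continuous paths. By Skorokhod's representation we may assume that $U_V\to U$ uniformly, almost surely, along any given sequence $V\to\infty$.

### 3.1 Interpolating Fixed Points

Let $y_0,\dots,y_N$ be any positive numbers. Put
$$d_i=y_i-y_{i-1},\qquad\sigma_i=y_i+y_{i-1}.$$
Bars and variances of such sequences refer to averages over $i=1,\dots,N$. Let $y_-=\overline{y_{i-1}}$ and $y_+=\overline{y_i}$. For rates $a,b>0$, define
$$r=e^{-b\Delta},\qquad\iota=\frac{a(1-r)}b,\qquad\kappa=\frac{\iota(1-r)}r,\qquad Q_i=d_i^2+2\kappa\sigma_i+\kappa^2.$$

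**Lemma 3.** *For all $a,b>0$, there are unique sites at $t_0,\dots,t_N$ for which $m(t_i)=y_i$ for all $i$. The resulting step is a fixed point if and only if*
$$\iota=y_+-ry_-\qquad\text{and}\qquad\operatorname{Var}\sqrt Q=\operatorname{Var}d.\tag{13}$$
*Such rates exist if $d$ takes both signs and $\operatorname{Var}d<\operatorname{Var}\sigma$.*

*At such a fixed point, $m(t)$ for $t\in[t_{i-1},t_i]$ is a convex combination of $y_{i-1}$, $y_i$ and a third number. The third number is within $5\max_l|y_l-V|$ of $V$, and its weight is at most $b\Delta$.*

*Proof.* Between sites, $\dot\mu=a-b\mu$. By (1), the ratio $\beta=m/\mu=e^p$ solves $\dot\beta=b(\beta-1)$. On one cell, in local time $t\in[0,\Delta]$,
$$\mu=\frac ab+\Big(\mu_0-\frac ab\Big)e^{-bt},\qquad\beta=1+(\beta_1-1)e^{-b(\Delta-t)},$$
with $\mu_0,\beta_1>0$. Put $S=r\mu_0\beta_1$. The endpoint conditions are
$$y_{i-1}=(1-r)\mu_0+S,\qquad y_i=\iota\beta_1+S.$$
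They reduce to $(y_{i-1}-S)(y_i-S)=\kappa S$, the quadratic equation familiar from $2\times2$ tables (Cornfield, 1956). Its unique root in $(0,\min\{y_{i-1},y_i\})$ is
$$S_i=S(y_{i-1},y_i)=\tfrac12\big(\sigma_i+\kappa-\sqrt{Q_i}\big).$$
This determines $\mu_0$ and $\beta_1$ on every cell, and hence the sites. The last site sets $\mu(T)=y_N$.

The fixed point conditions are $\int_0^T(\beta-1)=0$ and $\int_0^T\mu(\beta-1)=0$. On each cell, $(\mu-a/b)(\beta-1)$ is constant. The conditions therefore become $\overline{\beta_1}=1$ and $\overline{\mu_0\beta_1}=\overline{\mu_0}$. Equivalently,
$$\iota=y_+-ry_-,\qquad\bar S=ry_-.$$
Given the first equation, substitution shows that $S(y_-,y_+)=ry_-$. The second equation then reads
$$\overline{\sqrt Q}=\sqrt{\bar d^{\,2}+2\kappa\bar\sigma+\kappa^2}=\sqrt{\bar Q-\operatorname{Var}d}.\tag{14}$$
This proves (13).

As $\kappa\to0$, $\operatorname{Var}\sqrt Q$ tends to $\operatorname{Var}|d|$, which is below $\operatorname{Var}d$ when $d$ takes both signs. As $\kappa\to\infty$, it tends to $\operatorname{Var}\sigma$. Under the stated assumptions, some $\kappa>0$ therefore solves the second equation in (13). Moreover, $(y_+-ry_-)(1-r)/r$ takes every positive value on $0<r<\min\{1,y_+/y_-\}$. This gives $r$, and then $a$ and $b$.

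Finally, expanding $m=\mu\beta$ gives
$$m=\phi\,y_{i-1}+\psi\,y_i+(1-\phi-\psi)(S_i+\iota),\tag{15}$$
where $\phi(t)=(e^{-bt}-r)/(1-r)$ and $\psi(t)=\phi(\Delta-t)$. The last weight equals
$$\frac{(1-e^{-bt})(1-e^{-b(\Delta-t)})}{1-r}\in[0,b\Delta].$$
At a fixed point, $S_i+\iota=y_++S(y_{i-1},y_i)-S(y_-,y_+)$. Implicit differentiation gives
$$\frac{\partial S(y,y')}{\partial y}=\frac{y'-S}{\kappa+y+y'-2S}\in(0,1),\tag{16}$$
and likewise for $y'$. This proves the bound on the third number. ∎

**Lemma 4.** *Fix $N$ and $\Delta$, and suppose $(y_i-V)/\sqrt V\to u_i$ as $V\to\infty$. Put $d_i^\infty=u_i-u_{i-1}$ and $\sigma_i^\infty=u_i+u_{i-1}$. Assume that $d^\infty$ takes both signs and $\operatorname{Var}d^\infty<\operatorname{Var}\sigma^\infty$. Then interpolating fixed points exist for large $V$. Along any sequence of them, $a/V$ and $b$ converge to the number $b_\infty>0$ given by*
$$\tanh^2(b_\infty\Delta/2)=\operatorname{Var}d^\infty/\operatorname{Var}\sigma^\infty.\tag{17}$$

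*Proof.* Existence follows from Lemma 3. Suppose $\kappa\to\kappa_\infty<\infty$ along a subsequence. Then
$$\sqrt{Q_i/V}\to\sqrt{(d_i^\infty)^2+4\kappa_\infty}.$$
The limit is a 1-Lipschitz function of $|d_i^\infty|$. Its variance is at most $\operatorname{Var}|d^\infty|<\operatorname{Var}d^\infty$, which contradicts (13).

Hence $\kappa\to\infty$ and $Q_i=\kappa(\kappa+4V)(1+o(1))$. Therefore
$$\frac{\sqrt{Q_i}-\sqrt{Q_l}}{\sqrt V}=\frac{d_i^2-d_l^2+2\kappa(\sigma_i-\sigma_l)}{\sqrt V(\sqrt{Q_i}+\sqrt{Q_l})}=\sqrt{\frac{\kappa}{\kappa+4V}}\,(\sigma_i^\infty-\sigma_l^\infty)+o(1).$$
By (13), $\kappa/(\kappa+4V)$ tends to the right side of (17), which lies in $(0,1)$.

Also by (13), $\kappa/V=(1-r)(1-r+o(1))/r$. So $r$ converges to some $r_\infty\in(0,1)$, and $\kappa/(\kappa+4V)\to(1-r_\infty)^2/(1+r_\infty)^2$. This is (17). Finally, $a/V=b\iota/((1-r)V)\to b_\infty$. ∎

### 3.2 Proof of Theorem 3

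When $\Sigma=0$ and all $y_i\ge1$, condition (2) says $m(t_i)=y_i$. The EP–EM fixed points are then exactly those of Lemma 3.

**Part (a).** We have $\mathsf E|X(t)-X(t')|^2\le2V|t-t'|$. In addition, the $L^2$ distance from $U$ to the closed set of monotone functions is almost surely positive. So for suitable $M$ and large $V$, the following hold together with probability at least $1-\eta/2$:

- $\sup_t|X(t)-V|\le M\sqrt V$ and $\overline{d^2}\le MV\Delta$;
- $\frac1T\sum_i\int_{t_{i-1}}^{t_i}\big(|X-y_{i-1}|^2+|X-y_i|^2\big)dt\le MV\Delta$;
- $X$ is at distance at least $2\sqrt{V/M}$ from every monotone function.

Let $\Delta\le M^{-2}$. The step function with values $\sigma_i/2$ is then at distance at least $\sqrt{V/M}$ from every monotone function, including the constants. Hence $d$ takes both signs and $\operatorname{Var}\sigma\ge4V/M>\operatorname{Var}d$. By Lemma 3 a fixed point exists.

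Take any such fixed point. Put
$$g_i=\sqrt{2\kappa\sigma_i+\kappa^2},\qquad G=\sqrt{\kappa(\kappa+V)},\qquad\tau=\kappa/G.$$
Then $g_i\asymp G$. Since $g_i-g_l=2\kappa(\sigma_i-\sigma_l)/(g_i+g_l)$, we have $\operatorname{Var}g\gtrsim\tau^2V$. By (14),
$$\frac{\operatorname{Var}g}{G}\lesssim\sqrt{\overline{g^2}}-\bar g\le\overline{\sqrt{d^2+g^2}-g}\le\overline{\min\{|d|,\,d^2/(2g)\}}\lesssim V\Delta\min\{1,1/G\}.$$
The last step uses $|d_i|\le d_i^2$ for integers.

Thus $\tau^2\lesssim\Delta\min\{G,1\}$. For small $\Delta$ this implies $\kappa\le V$, so $G\le2\tau V$ and $\tau\lesssim V\Delta$. With $K_0=\min\{\Delta^{-1/2},V\}$, we obtain
$$\sqrt{\kappa/V}\lesssim\tau\lesssim\Delta K_0.$$

By (13), $\kappa r=(1-r)\big((1-r)y_-+\bar d\big)$, where $|\bar d|=|y_N-y_0|/N\lesssim\Delta\sqrt V$. Either $(1-r)y_-\le2|\bar d|$ or $\kappa\ge(1-r)^2y_-/2$. In both cases $1-r\lesssim\Delta K_0\le\sqrt\Delta$. For small $\Delta$ we then have $b\Delta\le2(1-r)$, and so
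$$b\lesssim K_0,\qquad a=by_-+\frac{b\,\bar d}{1-r}\lesssim K_0V.$$
This is the upper bound on $K$.

On the $i$th cell, the last part of Lemma 3 gives
$$|m-X|\le|y_{i-1}-X|+|y_i-X|+6M\sqrt V\,b\Delta.$$
Hence $\mathcal E\lesssim V\Delta$. Theorem 2, applied with $\eta/2$ and with $e$ a constant multiple of $V\Delta$, gives $K\gtrsim K_0$.

**Part (b).** Let $u_i=U(t_i)$. By the ergodic theorem, almost surely as $N\to\infty$, the increments $d^\infty$ eventually take both signs and
$$\frac{\operatorname{Var}d^\infty}{\operatorname{Var}\sigma^\infty}\to\frac{1-e^{-\Delta}}{1+e^{-\Delta}}=\tanh(\Delta/2).$$
Lemma 4 gives existence and $\tanh^2(K_\Delta\Delta/2)=\tanh(\Delta/2)$. This is equivalent to (8), which implies $K_\Delta\sim\sqrt{2/\Delta}$.

For the error, first let $V\to\infty$. The derivative (16) tends to $r_\infty/(1+r_\infty)$, uniformly for arguments $V+O(\sqrt V)$. Therefore
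$$\frac{S_i+\iota-V}{\sqrt V}\to u_++\frac{r_\infty}{1+r_\infty}(u_{i-1}+u_i-u_--u_+),$$
where $u_\pm$ are defined like $y_\pm$. By (15), the limit of $(m-V)/\sqrt V$ on the $i$th cell is
$$\frac{u_{i-1}\sinh(b_\infty(\Delta-t))+u_i\sinh(b_\infty t)}{\sinh(b_\infty\Delta)}+O(|u_-|+|u_+|).$$

As $N\to\infty$, $u_\pm\to0$ and $b_\infty\to K_\Delta$. By the ergodic theorem, $\mathcal E/V$ converges to the mean squared error $\varepsilon_\Delta$ of this interpolant with parameter $K_\Delta$. Its two coefficients differ from those of linear interpolation by $O(K_\Delta^2\Delta^2)=O(\Delta)$. Linear interpolation of $U$ has mean squared error $2t(\Delta-t)/\Delta+O(\Delta^2)$ at local time $t$. Averaging over $t$ gives $\varepsilon_\Delta=\Delta/3+O(\Delta^{3/2})$. ∎

## 4 DERIVATION OF THE OPTIMAL TRADE-OFF

We prove Theorem 4 by reducing it to an approximation problem for $U$. That problem is a variant of least energy approximation, and we use the two-sided exponential kernel known from there (Kabluchko and Lifshits, 2017).

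Extend $U$ to a stationary process on $\mathbb R$. For $\gamma>0$, let $g$ be the convolution of $U$ with $\frac\gamma2e^{-\gamma|t|}$. Then $U=g-\ddot g/\gamma^2$, and direct integration gives
$$\mathsf E[gU]=\frac\gamma{\gamma+1},\qquad\mathsf Eg^2=\frac{\gamma(2\gamma+1)}{2(\gamma+1)^2},\qquad\mathsf E\dot g^2=\frac{\gamma^3}{2(\gamma+1)^2}.\tag{18}$$
By ergodicity, the corresponding time averages converge to these values. For $\gamma=(1-\varepsilon)/(2\varepsilon)$,
$$\frac1{2\gamma+1}=\varepsilon,\qquad\frac\gamma{\sqrt{2\gamma+1}}=\frac{1-\varepsilon}{2\sqrt\varepsilon}.\tag{19}$$

**Large Volume.** Fix $T$ and a number $K_1>0$. Suppose that along a subsequence $V\to\infty$ there are fixed points with $K\le K_1$ and $\mathcal E<\varepsilon V$.

The functions $u=(m-V)/\sqrt V$ are bounded in $L^2$. By Lemma 2, $A/\sqrt V$ is bounded in $L^2$ and $B/\sqrt V\to0$ in $L^1$. Along a further subsequence, $u$ therefore converges uniformly to some $w\in H^1[0,T]$, and $A/\sqrt V$ converges weakly to $\dot w$.

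Here (4) reads $(1+s_1)(1+s_2)=\sqrt{m/\langle m\rangle}$. Consequently
$$\|s_1-s_2\|^2=2-2\big\langle\sqrt{m/\langle m\rangle}\big\rangle=\big\|\sqrt{m/\langle m\rangle}-1\big\|^2=\frac{\operatorname{Var}w+o(1)}{4V}.$$
Moreover, $A-v=2F_1(s_1-s_2)+2vs_2$, where $F_1=a\le K_1V$ and $\|vs_2\|=O(1)$. Weak lower semicontinuity of the variance gives
$$\operatorname{Var}\dot w\le K_1^2\operatorname{Var}w,\qquad\|w-U\|^2\le\varepsilon.\tag{20}$$
By the reverse Fatou lemma, $\limsup_V\mathsf P(K^*_{V,T}(\varepsilon)<K_1)$ is at most the probability that some $w\in H^1[0,T]$ satisfies (20).

**Long Horizon.** Take $\gamma$ as in (19) and $K_1<(1-\varepsilon)/(2\sqrt\varepsilon)$. We show that (20) has no solution, with probability tending to one as $T\to\infty$. All estimates in this step are uniform in $T\ge1$ and in $w$.

On the event $\|U\|\le2$, a solution has $\|w\|\le3$. With $\zeta$ as in Lemma 2,
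$$\langle\dot w\rangle=-\langle\dot\zeta w\rangle-\langle\zeta(\dot w-\langle\dot w\rangle)\rangle=O(1),$$
so $\|\dot w\|=O(1)$. Hence $\sup w^2\le\|w\|^2+2T\|w\|\|\dot w\|=O(T)$. It follows that $\langle\dot w\rangle=(w(T)-w(0))/T=O(T^{-1/2})$, and
$$\|\dot w\|\le K_1\|w\|+O(T^{-1/2}).$$

Integration by parts now gives
$$\langle wU\rangle=\langle wg\rangle+\frac{\langle\dot w\dot g\rangle}{\gamma^2}-\frac{[w\dot g]_0^T}{\gamma^2T}\le\varrho\,\|w\|+o_{\mathsf P}(1),\qquad\varrho=\sqrt{\mathsf Eg^2}+\frac{K_1}{\gamma^2}\sqrt{\mathsf E\dot g^2}.$$
By (18), the value $K_1=\gamma/\sqrt{2\gamma+1}$ would give $\varrho^2=2\gamma/(2\gamma+1)=1-\varepsilon$. Our $K_1$ is smaller, so $1-\varrho^2>\varepsilon$. But
$$\|w-U\|^2\ge\|w\|^2-2\varrho\|w\|+1-o_{\mathsf P}(1)\ge1-\varrho^2-o_{\mathsf P}(1).$$
This contradicts (20) with probability tending to one, and proves the lower bound in (9).

**Construction.** Take any $\gamma>(1-\varepsilon)/(2\varepsilon)$. Let $g_T$ be the convolution of $U\mathbf 1_{[0,T]}$ with the same kernel, and set
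$$w=\frac{\mathsf E[gU]}{\mathsf Eg^2}\,g_T .$$
On $[0,T]$ we have $g-g_T=Z_1e^{-\gamma t}+Z_2e^{-\gamma(T-t)}$, with $Z_1,Z_2$ bounded in probability. By (18), in probability as $T\to\infty$,
$$\|w-U\|^2\to\frac1{2\gamma+1}<\varepsilon,\qquad\sqrt{\frac{\operatorname{Var}\dot w}{\operatorname{Var}w}}\to\frac\gamma{\sqrt{2\gamma+1}}.$$
Also $\langle\dot w\rangle\to0$, while $\langle|\dot w|\rangle$ has a positive limit. So $w$ is not monotone, with probability tending to one.

Fix $T$ and a realization for which $\|w-U\|^2<\varepsilon$ and $w$ is not monotone. Apply Lemmas 3 and 4 to $y_i=V+\sqrt V\,w(t_i)$. Since $w$ is continuously differentiable, the hypotheses of Lemma 4 hold for small $\Delta$, and
$$\frac{\operatorname{Var}d^\infty}{\operatorname{Var}\sigma^\infty}\sim\frac{\Delta^2}4\,\frac{\operatorname{Var}\dot w}{\operatorname{Var}w}\qquad(\Delta\to0).$$

Let $V\to\infty$ and then $\Delta\to0$. By (17), both $a/V$ and $b$ tend to $\sqrt{\operatorname{Var}\dot w/\operatorname{Var}w}$. Since $b\Delta\to0$, Lemma 3 shows that $(m-V)/\sqrt V\to w$ uniformly. These fixed points use finitely many sites, and they have $\mathcal E<\varepsilon V$ for small $\Delta$ and large $V$. Hence
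$$\limsup_{V\to\infty}K^*_{V,T}(\varepsilon)\le\sqrt{\operatorname{Var}\dot w/\operatorname{Var}w},$$
also for the restricted infimum. Letting $T\to\infty$ and then $\gamma\downarrow(1-\varepsilon)/(2\varepsilon)$ proves the upper bound in (9). ∎
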